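# Long memory of trade signs in intensity ratio models with power-law Hawkes covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intensity ratio models describe the side of the next market order while leaving the overall trading rate unspecified. We show that such a model can generate long memory of trade signs by itself, with the probability of each side bounded away from zero. We consider Hawkes covariates computed in trade time with a kernel of order $k^{-1-\gamma}$, where $\gamma>0$ is below a small absolute constant and the kernel is sufficiently spread out. We prove that the herding coefficient has a critical value, which lies strictly beyond the usual contraction condition. Up to and including this value, the sign process has a unique stationary law. Below it, sign correlations are summable. At the critical value, they are asymptotic to a positive multiple of $n^{2\gamma-1}$, and the rescaled order flow converges to fractional Brownian motion with Hurst index $1/2+\gamma$. A small persistent bias $h$ then produces a mean imbalance of order $h^{1/3}$. The results do not depend on the baseline intensity. The proof expresses the expected sign as a function of the mean path of the covariate and shows that this function is nearly local at every scale.

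## 1 Introduction

The signs of market orders are highly persistent. Their autocorrelation, measured in number of trades, decays like a non-summable power (Lillo and Farmer, 2004; Bouchaud et al., 2004). The splitting of large orders accounts for much of this effect (Lillo et al., 2005; Tóth et al., 2015). A statistical model of the anonymous order flow has to reproduce it through dependence on past orders.

Muni Toke and Yoshida (2020a,b) model the side and aggressiveness of orders by ratios of intensities, from which an unknown common baseline cancels. In Muni Toke and Yoshida (2020b), logarithms of Hawkes intensities are among the most frequently selected covariates. The asymptotic theory there assumes rapid mixing, as does that of Gyotoku et al. (2025). It leaves open whether these nonlinear models can produce the persistence of the signs that they are used to predict.

For linear self-exciting models, long memory is obtained by removing the spontaneous activity, either exactly (Brémaud and Massoulié, 2001; Giraitis et al., 2018) or in a scaling limit (Jaisson and Rosenbaum, 2016; Muhle-Karbe et al., 2026). The closest result to ours concerns the power-law urn of Hammond and Sheffield (2013), in which each sign copies an earlier one. Its partial sums converge to fractional Brownian motion. However, its constant sequences are absorbing, and it has a continuum of extremal stationary laws. Adding spontaneous orders to the urn destroys its long memory.

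A ratio model can compensate for spontaneous orders by a stronger, nonlinear response to past ones. The linear calculations are then unavailable. Contraction arguments (Brémaud and Massoulié, 1996; Fernández and Maillard, 2005) stop before the relevant parameter value. The square-summability criterion of Johansson and Öberg (2003), extended by Gallesco et al. (2014), requires a kernel decaying faster than $k^{-3/2}$. Chains with positive transition probabilities and very poor mixing are known, but their transition rules are built for that purpose (see Berger et al., 2023). We know of no earlier proof of critical long memory for a binary autoregression with a fixed smooth nonlinear link and a pure power-law kernel.

This paper gives such a proof, for kernels in trade time that are sufficiently spread out and have a sufficiently small tail index $\gamma$. It covers the logistic link with either linear or logarithmic Hawkes covariates. The restriction on $\gamma$ is substantial and is discussed in Section 4.

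Section 2 reduces the ratio model to a nonlinear autoregression. Section 3 states the theorem and describes the method. Section 4 discusses estimation and the scope of the result. The proof is in Appendix A, and the renewal estimates that it uses are in Appendix B.

## 2 Ratio models as nonlinear autoregressions

Let $x_n\in\{-1,+1\}$ be the sign of the $n$-th market order. For $\gamma>0$ and an integer $\ell\ge1$, put

$$
\langle k\rangle=1+k/\ell,\qquad a_k=\langle k-1\rangle^{-\gamma}-\langle k\rangle^{-\gamma}\quad(k\ge1).
$$

The weights $a_k$ sum to one and decay like $k^{-1-\gamma}$. Large $\ell$ means that no single lag has a large weight. Define

$$
S_n^\pm=\sum_{k\ge1}a_k1_{\{x_{n-k}=\pm1\}},\qquad H_n=S_n^+-S_n^-=\sum_{k\ge1}a_kx_{n-k}.
$$

Fix $b>0$. Between orders $n-1$ and $n$, let buy and sell orders have intensities

$$
\lambda^\pm(t)=\lambda_0(t)\exp\big(\vartheta\log(b+S_n^\pm)\big). \tag{2.1}
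$$

The baseline $\lambda_0$ is any predictable process for which orders arrive indefinitely without accumulating. Given the information available just before order $n$, its sign is $\pm1$ with probability

$$
r_n^\pm=\frac{(b+S_n^\pm)^\vartheta}{(b+S_n^+)^\vartheta+(b+S_n^-)^\vartheta}.
$$

The baseline has disappeared. Since $S_n^\pm=(1\pm H_n)/2$, the signs satisfy

$$
P(x_n=\pm1\mid x_j,\ j<n)=\frac{1\pm g(H_n)}2, \tag{2.2}
$$

with

$$
g(y)=\tanh\Big(\vartheta\operatorname{artanh}\frac{y}{1+2b}\Big). \tag{2.3}
$$

A *solution* of (2.2) is a law on $\{-1,1\}^{\mathbb Z}$ with these conditional probabilities.

**Remark 1.** In the two-step model of Muni Toke and Yoshida (2020b), the intensities (2.1) are further multiplied by mark probabilities that sum to one. This leaves (2.2) unchanged, so the results below hold for any model of aggressiveness in the second step.

**Remark 2.** The link (2.3) is linear only when $\vartheta$ is $0$ or $1$, among nonnegative values. Its slope is then less than one, and correlations are summable. Long memory in (2.1) is therefore a nonlinear effect.

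## 3 The critical point

### 3.1 Main result

Let $\Theta\subset[1/2,3/2]$ be a compact interval with $1$ in its interior. We consider a family of links $g=g_\theta$, $\theta\in\Theta$, under the following conditions.

**[G1]** The map $(\theta,y)\mapsto g_\theta(y)$ is smooth from $\Theta\times\mathbb R$ to $(-1,1)$. Each $g_\theta$ is odd, nondecreasing, and constant on $[2,\infty)$.

**[G2]** We have $g_\theta'(0)=\theta$. For some $c_0\in(0,1/4]$ and all $\theta,y$,
$$
g_\theta'(y)\le\theta-c_0\min(y^2,1).
$$

Only the values of $g$ on $[-1,1]$ enter (2.2), so constancy at infinity is a convention.

**Theorem 3.1.** There is an absolute constant $\gamma_0>0$ with the following property. Suppose that [G1] and [G2] hold, that $0<\gamma\le\gamma_0$, and that $\ell$ exceeds a constant depending on $\gamma$ and the family $(g_\theta)$. Then there is $\theta_c\in(1,1+\ell^{-1/4}]$ such that the following statements hold.

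1. For every $\theta\in\Theta$ with $\theta\le\theta_c$, equation (2.2) has exactly one solution. It is stationary, ergodic and symmetric under a change of all signs.

2. If $\theta<\theta_c$, then $0\le E[x_0x_n]=O(n^{-1-\gamma})$.

3. If $\theta=\theta_c$, there is $c_*>0$ such that
$$
E[x_0x_n]\sim c_*n^{2\gamma-1}.
$$
Moreover, in the Skorokhod space on $[0,1]$,
$$
N^{-1/2-\gamma}\sum_{1\le n\le Nt}x_n\ \Longrightarrow\ \Big(\frac{c_*}{\gamma(1+2\gamma)}\Big)^{1/2}B^{1/2+\gamma}_t,
$$
where $B^{1/2+\gamma}$ is a standard fractional Brownian motion.

4. Let $\theta=\theta_c$, and replace $H_n$ by $H_n+h$ in (2.2). The solution remains unique, and its mean satisfies $E[x_0]\asymp h^{1/3}$ as $h\downarrow0$.

The contraction condition for (2.2) is $\theta<1$. Thus the theorem also gives uniqueness and summable correlations on an interval where that condition fails.

**Example.** For (2.3), put $\vartheta=(1+2b)\theta$, and choose $\Theta$ so that $\vartheta>1$ throughout. With $z=y/(1+2b)$,

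$$
\theta-g'(y)=\theta\,\frac{g(y)^2-z^2}{1-z^2}.
$$

On compact subsets of $\{|z|<1\}$, this is bounded below by a positive multiple of $y^2$. Multiplying $g'$ by a smooth even cutoff, equal to one near $[-1,1]$, gives [G1] and [G2]. The same cutoff treats $g(y)=\tanh(\theta y)$, which corresponds to linear Hawkes covariates.

### 3.2 Method

We run the model in an arbitrary deterministic field. We then write the expected sign at time $n$ as a function $G_n$ of the *mean path* of the covariate. Revealing one sign changes this path by a martingale increment. The effect of a remote sign on $G_n$ is consequently of second order.

Suppose that the response to the field is bounded by that of the critical linear model up to time $n-1$. A representation by coalescing walkers then bounds the higher responses. The martingale cancellation turns these bounds into a locality estimate for $G_n$. Locality and [G2] return the response bound at time $n$, which closes an induction on all times.

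Several ideas come from statistical mechanics. The change of variables is analogous to passing to the effective action (Wetterich, 1993). The nonlocal part of $\nabla G_n$ plays the role of the lace-expansion coefficient (Brydges and Spencer, 1985; Hara and Slade, 1990; Chen and Sakai, 2015). The bounds on higher responses resemble the tree-graph inequalities of Aizenman and Newman (1984). No result from these papers is used.

## 4 Consequences for order flow modeling

### 4.1 Estimation at the critical point

All covariances of signs are nonnegative, so
$$
E[H_0H_n]\ge a_1^2E[x_0x_n].
$$
At $\theta_c$, the strong mixing coefficients of the covariate are therefore at least a constant times $n^{2\gamma-1}$. The trade-time version of the rapid mixing condition [M2] of Muni Toke and Yoshida (2020b) fails.

Asymptotic normality of the ratio estimator survives. Fit a logistic model to $N$ signs, with the observed covariates

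$$
\mathbb X_n=\Big(1,\ \log\frac{b+S_n^+}{b+S_n^-}\Big).
$$

These are bounded, stationary and ergodic. The score is a martingale, the quasi-log-likelihood is concave, and $\Gamma=E[r_0^+r_0^-\mathbb X_0^{\otimes2}]$ is invertible. The usual convexity argument gives a $\sqrt N$-normal limit with covariance $\Gamma^{-1}$. In contrast, the empirical mean sign converges only at rate $N^{1/2-\gamma}$.

### 4.2 Scope

We have not computed $\gamma_0$. The value given by the proof is small, and the theorem does not reach the Hurst indices near $0.7$ reported by Lillo and Farmer (2004). We conjecture that it holds for all $\gamma<1/3$, that is, for Hurst indices below $5/6$. This is the range where the product of the linear response $k^{\gamma-1}$ and the forecast variance $k^{2\gamma-1}$ is summable.

We prove nothing for $\theta>\theta_c$. Our covariates are also computed in trade time, whereas those fitted by Muni Toke and Yoshida use exponential kernels in calendar time.

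## References

Aizenman, M. and Newman, C. M. (1984). Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.* 36, 107–143.

Berger, N., Conache, D., Johansson, A. and Öberg, A. (2023). Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891.

Bouchaud, J.-P., Gefen, Y., Potters, M. and Wyart, M. (2004). Fluctuations and response in financial markets: the subtle nature of "random" price changes. *Quant. Finance* 4, 176–190.

Brémaud, P. and Massoulié, L. (1996). Stability of nonlinear Hawkes processes. *Ann. Probab.* 24, 1563–1588.

Brémaud, P. and Massoulié, L. (2001). Hawkes branching point processes without ancestors. *J. Appl. Probab.* 38, 122–135.

Brydges, D. and Spencer, T. (1985). Self-avoiding walk in 5 or more dimensions. *Comm. Math. Phys.* 97, 125–148.

Chen, L.-C. and Sakai, A. (2015). Critical two-point functions for long-range statistical-mechanical models in high dimensions. *Ann. Probab.* 43, 639–681.

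de Bruijn, N. G. and Erdős, P. (1953). On a recursion formula and on some Tauberian theorems. *J. Res. Nat. Bur. Standards* 50, 161–164.

Fernández, R. and Maillard, G. (2005). Chains with complete connections: general theory, uniqueness, loss of memory and mixing properties. *J. Stat. Phys.* 118, 555–588.

Gallesco, C., Gallo, S. and Takahashi, D. Y. (2014). Characterization of the stability of chains associated with $g$-measures. arXiv:1410.8241.

Giraitis, L., Surgailis, D. and Škarnulis, A. (2018). Stationary integrated ARCH(∞) and AR(∞) processes with finite variance. *Econometric Theory* 34, 1159–1179.

Gyotoku, Y., Muni Toke, I. and Yoshida, N. (2025). Deep learning of point processes for modeling high-frequency data. arXiv:2504.15944.

Hammond, A. and Sheffield, S. (2013). Power law Pólya's urn and fractional Brownian motion. *Probab. Theory Related Fields* 157, 691–719.

Hara, T. and Slade, G. (1990). Mean-field critical behaviour for percolation in high dimensions. *Comm. Math. Phys.* 128, 333–391.

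Hulse, P. (1991). Uniqueness and ergodic properties of attractive $g$-measures. *Ergodic Theory Dynam. Systems* 11, 65–77.

Jaisson, T. and Rosenbaum, M. (2016). Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes. *Ann. Appl. Probab.* 26, 2860–2882.

Johansson, A. and Öberg, A. (2003). Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Math. Res. Lett.* 10, 587–601.

Lillo, F. and Farmer, J. D. (2004). The long memory of the efficient market. *Stud. Nonlinear Dyn. Econom.* 8(3).

Lillo, F., Mike, S. and Farmer, J. D. (2005). Theory for long memory in supply and demand. *Phys. Rev. E* 71, 066122.

Muhle-Karbe, J., Ouazzani Chahdi, Y., Rosenbaum, M. and Szymanski, G. (2026). A unified theory of order flow, market impact, and volatility. arXiv:2601.23172.

Muni Toke, I. and Yoshida, N. (2020a). Analyzing order flows in limit order books with ratios of Cox-type intensities. *Quant. Finance* 20, 81–98.

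Muni Toke, I. and Yoshida, N. (2020b). Marked point processes and intensity ratios for limit order book modeling. arXiv:2001.08442.

Tóth, B., Palit, I., Lillo, F. and Farmer, J. D. (2015). Why is equity order flow so persistent? *J. Econom. Dynam. Control* 51, 218–239.

Wetterich, C. (1993). Exact evolution equation for the effective potential. *Phys. Lett. B* 301, 90–94.

## Appendix A. Proof of Theorem 3.1

Throughout, $\gamma\le1/8$ and $\ell$ is large. Unless stated otherwise, constants $C$ depend only on $\gamma$ and the family of links. Convolution sequences vanish at negative indices, and $a_0=0$.

Let $u=\sum_{j\ge0}a^{*j}$ be the renewal sequence, and let $v=a*u$. Thus $u_0=1$, $v_0=0$, and $v_k=u_k$ for $k\ge1$. Put $\rho_0=q_0=1$ and $e_0=0$. For $k\ge1$, put

$$
\rho_k=\frac1{\ell+k},\qquad q_k=\rho_k\langle k\rangle^{-1/4},\qquad e_k=\rho_k\langle k\rangle^{\gamma-1/4}.
$$

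We also use

$$
\kappa=\ell^{-1/4},\qquad \delta_k=(\ell+k)^{-1/4},\qquad \epsilon=c_0/2,\qquad B=2^{\gamma/10}.
$$

The estimates for these sequences are collected in Lemma B.1.

### A.1 The mean path

For a real sequence $f$, let $P_f$ be the law of the chain (2.2) started at time $1$, with

$$
H_i=f_i+\sum_{1\le j<i}a_{i-j}x_j.
$$

Define the mean path $\mathcal M(f)_i=E_fH_i$. The difference $\mathcal M(f)_i-f_i$ depends only on $f_1,\dots,f_{i-1}$. Hence $\mathcal M$ is a smooth triangular diffeomorphism of each $\mathbb R^n$. Define $G_i$ by

$$
G_i(\mu_1,\dots,\mu_i)=E_fx_i,\qquad \mu=\mathcal M(f).
$$

Then $G_1=g$, each $G_i$ is odd, and $\mathcal M^{-1}(\mu)=\mu-aG(\mu)$. Here $a$ also denotes the matrix $(a_{i-j})$.

We have $H_i=\mu_i+\sum_{j<i}a_{i-j}(x_j-E_fx_j)$, so $|H_i-\mu_i|\le2$. By [G1], $G$ is unchanged when the coordinates of $\mu$ are truncated to $[-4,4]$.

Introduce the lower triangular matrices

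$$
R_{im}=\frac{\partial E_fx_i}{\partial f_m},\qquad
A_{im}=\frac{\partial G_i}{\partial\mu_m}=g'(\mu_i)1_{\{i=m\}}+\Pi_{im}(\mu).
$$

Monotone coupling gives $R\ge0$ entrywise, and the chain rule gives

$$
R=A(I+aR). \tag{A.1}
$$

Put $s_n=\sum_mA_{nm}(0)$. This is a continuous function of $\theta$, and $s_1=\theta$.

Our induction hypothesis is the following. The statement $[I_0]$ is empty.

**$[I_n]$** For all $f,\mu$ and $1\le m\le i\le n$,
$$
R_{im}(f)\le Bu_{i-m},\qquad |A_{im}(\mu)|\le2\rho_{i-m}.
$$

### A.2 Tree bounds

Fix $n$ and put $K=\ell+n$. We write $U\preceq V$ if $U\le CK^{C'\gamma}V$, where $C'$ is an **absolute** constant. In particular, $\log K\preceq1$ and $u_k\preceq\rho_k$ for $k\le n$.

For a nonempty family $S$ of times in $[1,n]$, with repetitions allowed, sort its elements as $z_0\le\dots\le z_p$ and put

$$
\mathcal T(S)=\prod_{j=1}^p\rho_{z_j-z_{j-1}}.
$$

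Give an edge of length $k$ the weight $\rho_k$. The sorted path is a minimum spanning tree for length, and $\rho$ decreases. Therefore:

**(T1)** The product of the edge weights of any spanning tree of $S$ is at most $\mathcal T(S)$.

The inequality $\rho_j\rho_k\le\rho_{j+k}(\rho_j+\rho_k)$ gives a second property:

**(T2)** We have $\mathcal T(S,z)\le2\rho_{\operatorname{dist}(z,S)}\mathcal T(S)$. Hence $\sum_{z=1}^n\mathcal T(S,z)\le C|S|\log K\,\mathcal T(S)$.

For a family of indices $J$, let $\partial_J$ be the corresponding partial derivative. We use two notions, both uniform in the argument of the function.

- A function $\Psi$ is *$(S,p)$-tame* if $|\partial_J\Psi|\preceq\mathcal T(S,J)$ for $0\le|J|\le p$.
- A map $\Phi$ is *$p$-tame* if $|\partial_J\Phi_i|\preceq\mathcal T(i,J)$ for all $i$ and $1\le|J|\le p$.

If $\Psi$ is $(S,p)$-tame and $\Phi$ is $p$-tame, then $\Psi\circ\Phi$ is $(S,p)$-tame. Indeed, each term in the chain rule joins trees at common vertices. Property (T1) bounds their product, and (T2) sums out those vertices. We use only $p\le5$, and only a bounded number of such operations, so the exponents $C'$ remain absolute.

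Let $a^t=(a_{j-t})_{j>t}$. For a function $\Psi$ of the coordinates after $t$, define

$$
\mathsf T_t\Psi(f)=\sum_\pm\frac{1\pm g(f_t)}2\Psi(f_{>t}\pm a^t),\qquad
\mathsf T_{t,\tau}=\mathsf T_t\cdots\mathsf T_{\tau-1},
$$

with $\mathsf T_{t,t}=I$. This operator averages over the signs in $[t,\tau)$.

**Lemma A.1.** Suppose $[I_{n-1}]$, and let $1\le t\le\tau\le n$ and $p\le5$. If $\Psi(f_\tau,\dots,f_n)$ is $(S,p)$-tame, then so is $\mathsf T_{t,\tau}\Psi$.

*Proof.* **Step 1: walkers.** Derivatives in coordinates after $t$ commute with $\mathsf T_t$. For $k\ge1$,

$$
\partial_t^k\mathsf T_t\Psi(f)=g^{(k)}(f_t)\int_{-1}^1\frac{d\alpha}2\sum_{j>t}a_{j-t}\,\partial_j\Psi(f_{>t}+\alpha a^t). \tag{A.2}
$$

Iteration has the following interpretation. Place one walker at each index of $J$, and visit the times $z=t,\dots,\tau-1$ in order.

- If there is no walker at $z$, draw $x_z$ by the usual rule.
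- If there are $k\ge1$ walkers, multiply a weight $W$, initially one, by $g^{(k)}(H_z)$. Draw $x_z$ uniformly on $[-1,1]$. Merge the walkers, and move the resulting walker forward by an independent step with law $a$.

Let $Z$ be the family of final positions, and let $f^\tau$ be the updated field. Then

$$
\partial_J\mathsf T_{t,\tau}\Psi(f)=\mathbf E[W\,\partial_Z\Psi(f^\tau)]. \tag{A.3}
$$

Positions beyond $n$ contribute zero. The walkers themselves are coalescing renewal processes. We construct them from independent processes by following the smaller label after each merger.

For a single walker started at $m$, $R_{im}$ is the expected weight on the event that it visits $i$, including the factor $g'(H_i)$. Without that last factor, the expected weight is $(I+aR)_{im}$.

**Step 2: removing the weight.** Divide the evolution into mergers and *runs*. In a run, the leftmost walker is alone at a position $z$. It moves until it reaches or passes $d$, the smaller of $\tau$ and the next occupied position.

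Condition on everything before time $z$, and let $f'$ be the resulting field. The expected weight of the run, on the event that it ends at $z'\ge d$, is

$$
\sum_{z\le i<d}R_{i-z+1,1}(f')\,a_{z'-i}
\le B\sum_{z\le i<d}u_{i-z}a_{z'-i}.
$$

The right side is $B$ times the unweighted probability of that event. The bound is uniform in $f'$. There are at most four mergers, each with a bounded weight.

Let $L$ be the number of runs. Let $\mathcal E$ specify a partition of $J$ into coalescing groups $J_b$, and their final positions $z_b\le n$. Successive conditioning gives

$$
\mathbf E[|W|;\mathcal E]\le C\,\mathbf E[B^L;\mathcal E]. \tag{A.4}
$$

**Step 3: counting runs.** At most five runs end at or beyond $\tau$. In every other run, one walker catches or overtakes another.

For a given pair of walkers, the gaps after successive overtakings form a Markov chain, stopped at zero. From a gap $d$, the next gap is the overshoot $O_d$ of a renewal process over level $d$. Take $\gamma_0$ small enough that the factor $C'\gamma$ in Lemma B.1(d) is at most $1/4$.

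If the pair has $j$ overtakings before $\tau$, its $j$-th gap is at most $n$. By Markov's inequality and Lemma B.1(d), this has probability at most $K^{1/2}4^{-j}$. There are at most ten pairs, so Hölder's inequality gives $\mathbf E2^{L/10}\le CK^{1/2}$. Since $B^{1/\gamma}=2^{1/10}$, another application of Hölder's inequality in (A.4) yields

$$
\mathbf E[|W|;\mathcal E]\le CK^{\gamma/2}\mathbf P(\mathcal E)^{1-\gamma}.
$$

**Step 4: summation.** Specify the order and positions of the mergers. The probability is at most a product of renewal probabilities along the edges of the resulting forest. Summing by (T1) and (T2) gives

$$
\mathbf P(\mathcal E)\preceq\prod_b\mathcal T(J_b,z_b).
$$

This product is at least $K^{-5}$. It therefore also bounds $\mathbf E[|W|;\mathcal E]$ in the sense of $\preceq$. Insert this estimate in (A.3), use the tameness of $\Psi$, and sum over the $z_b$. ∎

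Write $\mathcal M^t$ for the mean-path map of the chain started at $t$.

Under $[I_{n-1}]$, Lemma A.1 applied to $g(f_i)$ shows that $E_fx_i$ is $(\{i\},5)$-tame for $i\le n$. Hence every $\mathcal M^t$ is $5$-tame.

The derivative of $\mathcal M^{-1}$ is $I-aA$. Its first $n$ rows involve only the first $n-1$ rows of $A$, so its entries are $\preceq\rho_{i-m}$. Higher derivatives of an inverse are finite sums of contractions, along trees, of this matrix and derivatives of $\mathcal M$. Thus every $(\mathcal M^t)^{-1}$ is $5$-tame. It follows that

$$
G^t(\mu):=G_{n-t+1}(\mu_t,\dots,\mu_n)
$$

is $(\{n\},5)$-tame.

### A.3 Locality

When comparing $G_n$ with $G_k$ for $k\le n$, we apply $G_k$ to the last $k$ coordinates.

**Proposition A.2.** Suppose $[I_{n-1}]$, and let $\gamma_0$ be sufficiently small. For $1\le k\le n$ and $1\le|J|\le3$,

$$
|\partial_J(G_n-G_k)|\le C\big(\ell+\max\{k,n-\min J\}\big)^{-1/3}\mathcal T(n,J). \tag{A.5}
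$$

*Proof.* Express the transition operators in mean-path coordinates:

$$
\mathsf S_{t,\tau}\Psi=\big(\mathsf T_{t,\tau}(\Psi\circ\mathcal M^\tau)\big)\circ(\mathcal M^t)^{-1}.
$$

They preserve tameness, form a semigroup, and satisfy $G^t=\mathsf S_{t,\tau}G^\tau$.

For $f=(\mathcal M^t)^{-1}\mu$, put

$$
D^t=\tfrac12\big[\mathcal M^{t+1}(f_{>t}+a^t)-\mathcal M^{t+1}(f_{>t}-a^t)\big].
$$

Write this difference as an integral of a derivative, as in (A.2). This shows that $D_i^t$ is $(\{t,i\},4)$-tame as a function of $\mu$.

The mean path after $t$ is the average of the two conditional mean paths. Therefore

$$
\mathsf S_{t,t+1}\Psi(\mu)=\sum_\pm r^\pm\Psi(\mu_{>t}+\xi^\pm D^t),
$$

where

$$
r^\pm=\frac{1\pm g(\mu_t)}2,\qquad \xi^\pm=\pm1-g(\mu_t).
$$

The essential cancellation is $\sum_\pm r^\pm\xi^\pm=0$.

For $t<\sigma\le n$, let $\Delta^{t,\sigma}=\mathsf S_{t,t+1}G^\sigma-G^\sigma$. By Taylor's formula,

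$$
\Delta^{t,\sigma}
=\sum_\pm r^\pm(\xi^\pm)^2\int_0^1(1-\alpha)
\sum_{i,i'=\sigma}^n
\partial_i\partial_{i'}G^\sigma(\mu+\alpha\xi^\pm D^t)\,D_i^tD_{i'}^t\,d\alpha.
$$

The map $\mu\mapsto\mu+\alpha\xi^\pm D^t$ is $3$-tame. For $|J|\le3$, each term of $\partial_J\Delta^{t,\sigma}$ is thus bounded, in the sense of $\preceq$, by

$$
\mathcal T(n,i,i',J_0)\,\mathcal T(t,i,J_1)\,\mathcal T(t,i',J_2),
$$

where $J_0,J_1,J_2$ partition $J$.

The union of these three trees has a cycle through $t,i,i'$. The path from $t$ to $i$ in the second tree has at most four edges. One of them has length at least $(\sigma-t)/4$, and hence weight at most $4\rho_{\sigma-t}$. Removing it leaves a spanning tree. Apply (T1) and sum over $i,i'$ to obtain

$$
|\partial_J\Delta^{t,\sigma}|\preceq\rho_{\sigma-t}\,\mathcal T(t,n,J),\qquad |J|\le3. \tag{A.6}
$$

In particular, this applies to $G^t-G^{t+1}=\Delta^{t,t+1}$. If $n\le\ell$, summing over $t$ gives

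$$
|\partial_J(G_n-G_k)|\preceq\ell^{-1}\mathcal T(n,J). \tag{A.7}
$$

Now let $n>\ell$. For $t\le\tau<\sigma\le n$, telescoping gives

$$
G^t-G^\sigma
=\sum_{j=\tau}^{\sigma-1}\mathsf S_{t,\tau}\Delta^{j,j+1}
+\sum_{j=t}^{\tau-1}\mathsf S_{t,j}\Delta^{j,\sigma}. \tag{A.8}
$$

Given $J$, choose $[\tau,\sigma]\subset[n/2+1,n]$ with $\sigma-\tau=\lceil\sqrt n\rceil$, at distance at least $n/100$ from $J\cup\{n\}$. This is possible because $|J|\le3$ and $\ell$ is large. Apply (A.6), preservation of tameness, and (T2) to (A.8). For $t\le\tau$,

$$
|\partial_J(G^t-G^\sigma)|
\preceq\Big(\frac{\sigma-\tau}{n}+\rho_{\sigma-\tau}\Big)\mathcal T(n,J)
\preceq K^{-1/2}\mathcal T(n,J).
$$

Use this for $t=1$ and $t=n-k+1$, where $k\ge n/2$. Choose $\gamma_0$ so that the absolute exponents accumulated so far satisfy $C'\gamma_0\le1/6$. Together with (A.7), we obtain

$$
|\partial_J(G_n-G_k)|\le C(\ell+n)^{-1/3}\mathcal T(n,J)
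$$

whenever $k\ge n/2$ or $n\le\ell$.

For general $k$, successively halve the horizon, without going below $k$. Once the horizon is at most $\ell$, go directly to $k$. A difference with horizon $n'$ has zero $J$-derivative unless $n'>n-\min J$. Summing the geometric series proves (A.5). ∎

Put $\nu_j=\min(\mu_j^2,1)$. For large $\ell$, Proposition A.2 implies

$$
|\Pi_{nm}(\mu)|\le\kappa q_{n-m}, \tag{A.9}
$$

$$
\sum_m|\Pi_{nm}(\mu)-\Pi_{nm}(0)|\le\kappa\sum_{j\le n}q_{n-j}\nu_j, \tag{A.10}
$$

$$
\sum_m|\partial_m(G_n-G_k)|\le\delta_k/2,
\qquad\text{and hence}\qquad |s_n-s_k|\le\delta_k/2. \tag{A.11}
$$

For (A.9), take $k=1$ in (A.5). For (A.11), sum (A.5) over $m$. For (A.10), first truncate $\mu$ to $[-4,4]$. Since $\Pi$ is even, its Taylor expansion at zero has no linear term. Bound $|\mu_j\mu_{j'}|$ by $8(\nu_j+\nu_{j'})$, and sum (A.5) over the two remaining indices. In each case, the gap between the exponents $1/3$ and $1/4$ absorbs the constants and logarithms.

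### A.4 Closing the induction

**Proposition A.3.** Suppose $[I_{n-1}]$ and $s_i\le1+\delta_i$ for all $i\le n$. Then $[I_n]$ holds.

*Proof.* We have $\theta=s_1\le1+\kappa$. The required bound on $A$ follows from (A.9).

Fix $f$ and its mean path $\mu$. Define

$$
\widehat A=\operatorname{diag}(\theta-c_0\nu_i)+\Pi,\qquad
Q_{ij}=\sum_{l=1}^i\widehat A_{il}a_{l-j}.
$$

We allow $j\le0$ in the second definition. By [G2], (A.1) and $R\ge0$,

$$
R\le\widehat A+QR. \tag{A.12}
$$

Since $\theta-c_0\nu_i\in[1/4,3/2]$ and $q*a\le Ca$, estimates (A.9) and (A.10) give

$$
\tfrac18a_{i-j}\le Q_{ij}\le2a_{i-j},\qquad
\sum_l\widehat A_{il}\le s_i-\epsilon\nu_i+\kappa\sum_{1\le j<i}q_{i-j}\nu_j. \tag{A.13}
$$

We construct a supersolution of (A.12). Put

$$
w=u+\sqrt\kappa\,u*e,\qquad z=a*w=v+\sqrt\kappa\,v*e.
$$

Lemma B.1 gives $u\le w\le(1+C\sqrt\kappa)u$. For $k\ge1$, it also gives

$$
z_k=w_k-\sqrt\kappa\,e_k,\qquad
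\sum_{j\ge0}q_j|z_{k-j}-z_k|\le Ce_k. \tag{A.14}
$$

Fix $m$. Set $V_m=1$ and $V_i=(1-\epsilon\nu_i)w_{i-m}$ for $i>m$. With $k=i-m\ge1$, estimates (A.9) and (A.14) yield

$$
|\Pi_{im}|+\sum_{m\le j<i}Q_{ij}V_j
\le z_k\sum_l\widehat A_{il}+C\kappa e_k
-\epsilon\sum_{m<j<i}Q_{ij}\nu_jw_{j-m}. \tag{A.15}
$$

Insert the second bound in (A.13). The excess $s_i-1\le\delta_k$ and the terms with $j\le m$ contribute at most

$$
z_k\Big(\delta_k+\kappa\sum_{j\ge k}q_j\Big)\le C\kappa e_k.
$$

The terms with $m<j<i$ contribute at most $C\kappa u_k\sum_{m<j<i}a_{i-j}\nu_j$. They are absorbed by the negative term in (A.15), because $Q_{ij}\ge a_{i-j}/8$ and $w_{j-m}\ge u_k$. Hence the right side of (A.15) is at most

$$
(1-\epsilon\nu_i)(w_k-\sqrt\kappa\,e_k)+C\kappa e_k\le V_i.
$$

Finally, $R_{mm}=E_fg'(H_m)\le1+\kappa$. Induction in (A.12) gives

$$
R_{im}\le(1+\kappa)V_i\le(1+C\sqrt\kappa)u_{i-m}\le Bu_{i-m}.
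$$

All lower bounds imposed on $\ell$ are independent of $n$. ∎

### A.5 The critical value

Consider the closed set

$$
\mathcal U=\{\theta\in\Theta:\ s_n\le1+\delta_n\text{ for every }n\}.
$$

On $\mathcal U$, Proposition A.3 gives $[I_n]$ for every $n$. By (A.11), $s_\infty=\lim s_n$ exists and

$$
s_\infty\le1,\qquad |s_\infty-s_n|\le\delta_n/2.
$$

Let $\mathcal V=\{\theta\in\mathcal U:s_\infty<1\}$. A parameter belongs to $\mathcal V$ if and only if, for some $N$,

$$
s_k<1+\delta_k\quad(k\le N),\qquad s_N<1-\delta_N. \tag{A.16}
$$

Necessity follows from the preceding bounds. For sufficiency, Proposition A.3 gives $[I_N]$. If $[I_{n-1}]$ holds for some $n>N$, then (A.11) gives $s_n\le s_N+\delta_N/2<1-\delta_N/2$, and Proposition A.3 gives $[I_n]$.

Thus $\mathcal V$ is open in $\Theta$. It contains every $\theta\in\Theta$ below $1-\delta_1$, while $\mathcal U$ contains no $\theta>1+\delta_1$. Define

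$$
\theta_c=\inf(\Theta\setminus\mathcal V).
$$

Then $\theta_c\in\mathcal U\setminus\mathcal V$ and $\theta_c\le1+\ell^{-1/4}$. Consequently $s_\infty<1$ below $\theta_c$, and $s_\infty=1$ at $\theta_c$. The inequality $\theta_c>1$ is proved in Section A.8.

### A.6 Uniqueness and the response to a bias

Let $\theta\le\theta_c$. By (A.11) and $G_n(0)=0$, the limit

$$
\Phi(y)=\lim_nG_n(y,\dots,y)
$$

exists. By [G2] and (A.10),

$$
s_n-C\min(y^2,1)\le\frac d{dy}G_n(y,\dots,y)\le s_n-\epsilon\min(y^2,1).
$$

Therefore $y-\Phi(y)$ is strictly increasing. At $\theta_c$, it is comparable to $y^3$ for $0\le y\le1$.

Add a constant $h$ to $H_n$. Since $g$ is nondecreasing, the chains started from the two constant pasts converge monotonically to stationary solutions $P^+$ and $P^-$. Every solution lies between them in stochastic order. This is the standard construction for attractive chains (Hulse, 1991).

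Let $m^\pm$ be their means. The constant pasts correspond to the fields $f_n=h\pm\langle n-1\rangle^{-\gamma}$. For these fields, $E_fx_n\to m^\pm$ and $\mu_n\to h+m^\pm$. Since $|A_{nj}|\le2q_{n-j}$ and $q$ is summable, we may pass to the limit in $E_fx_n=G_n(\mu)$. This gives

$$
m^\pm=\Phi(h+m^\pm).
$$

Both $h+m^+$ and $h+m^-$ solve $y-\Phi(y)=h$, so $m^+=m^-$. Ordered laws on binary sequences with equal means coincide. This proves uniqueness.

The same coupling shows that the conditional law of a finite block forgets the remote past uniformly. The solution is therefore mixing in the ergodic-theoretic sense. When $h=0$, symmetry follows from uniqueness. At $\theta_c$, the equation $y-\Phi(y)=h$ gives $E[x_0]=y-h\asymp h^{1/3}$. This proves statements 1 and 4.

### A.7 Correlations below the critical value

Let $h=0$ and $\mathcal F_t=\sigma(x_j:j\le t)$. In the stationary solution, put $\xi_t=x_t-g(H_t)$. There are $\mathcal F_{t-1}$-measurable variables $Y_k^{(t)}$ such that

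$$
E[x_{t+k}\mid\mathcal F_t]-E[x_{t+k}\mid\mathcal F_{t-1}]=\xi_tY_k^{(t)}.
$$

Write $Y=Y^{(0)}$. Then $Y_0=1$. If $f$ is the field generated on positive times by the signs before $0$, then

$$
Y_n=\int_{-1}^1\frac{d\alpha}2\sum_{j=1}^nR_{nj}(f+\alpha a^0)\,a_j,\qquad n\ge1. \tag{A.17}
$$

Thus $0\le Y_n\le Bu_n$. Since the remote past is forgotten,

$$
x_n=\sum_{k\ge0}\xi_{n-k}Y_k^{(n-k)},\qquad
E[x_0x_n]=\sum_{k\ge0}E[\xi_0^2Y_kY_{k+n}]. \tag{A.18}
$$

Suppose $\theta<\theta_c$. In the rest of this subsection, constants may also depend on $\ell$ and $\theta$. Choose $\delta>0$ and $N$ such that $s_i\le1-2\delta$ for $i\ge N$.

We have $Q_{ij}\ge0$ and $\sum_{j\in\mathbb Z}Q_{ij}=\sum_l\widehat A_{il}$. Hence (A.13) and $\kappa q_k\le\epsilon a_k/8$ for $k\ge1$ imply

$$
\sum_{1\le j<i}Q_{ij}(1-\epsilon\nu_j)\le s_i-\epsilon\nu_i.
$$

Let $\beta_k=(L+k)^{-1-\gamma}$. Splitting the sum at $j=(L+k)/2$ shows that

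$$
\sum_{j=1}^ka_j(\beta_{k-j}-\beta_k)\le CL^{-\gamma}\beta_k.
$$

Choose $L$ so that the right side is at most $\delta\beta_k/2$. For $V_j=(1-\epsilon\nu_j)\beta_{j-m}$, we then have

$$
\sum_{m\le j<i}Q_{ij}V_j\le V_i-\delta\beta_{i-m},\qquad i\ge N.
$$

Also $|\widehat A_{im}|\le C\beta_{i-m}$. Induction in (A.12) now gives $R_{im}\le CV_i$, the finitely many rows $i<N$ being covered by $[I_N]$.

It follows from (A.17) that $Y_n\le C(1+n)^{-1-\gamma}$. Statement 2 follows from (A.18).

### A.8 Correlations at the critical value

Let $\theta=\theta_c$. Put $D=a*Y$ and $\zeta_n=Y_n-D_n$ for $n\ge1$, with $\zeta_0=0$. Then

$$
Y=u+u*\zeta,\qquad D=v+v*\zeta,\qquad 0\le D_n\le Bu_n. \tag{A.19}
$$

We claim that

$$
E|\zeta_n|\le\sqrt\kappa\,e_n. \tag{A.20}
$$

The two mean paths obtained by setting $x_0=\pm1$ differ by $2D$. Let $\bar A$ and $\bar\Pi$ be the averages of $A$ and $\Pi$ along the segment joining them. Then $Y_n=\sum_{j=1}^n\bar A_{nj}D_j$, so

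$$
\zeta_n=\Big(\sum_j\bar A_{nj}-1\Big)D_n+\sum_j\bar\Pi_{nj}(D_j-D_n). \tag{A.21}
$$

On this segment,

$$
|\mu_j|\le M_j:=|E[H_j\mid\mathcal F_{-1}]|+2D_j.
$$

Orthogonality of the martingale increments in (A.18) gives

$$
EM_j^2\le C\sum_{i\ge j}u_i^2\le C\ell^{-1}\langle j\rangle^{2\gamma-1}.
$$

By (A.10), the bound $|g'(y)-\theta|\le Cy^2$, and $|s_n-1|\le\delta_n/2$,

$$
E\Big|\sum_j\bar A_{nj}-1\Big|
\le\delta_n/2+C\sum_{j=1}^nq_{n-j}EM_j^2\le C\delta_n.
$$

The first term in (A.21) therefore has expected absolute value at most $C\kappa e_n$. For the second, use (A.9), the expression for $D$ in (A.19), and Lemma B.1(c). We obtain

$$
E|\zeta_n|\le C\kappa\Big(e_n+\sum_{j<n}e_{n-j}E|\zeta_j|\Big).
$$

Since $e*e\le Ce$, induction proves (A.20).

Set $Z=1+\sum_{j\ge1}\zeta_j$. Then $E|Z-1|\le C\sqrt\kappa<1$. We next show that

$$
Y_n/u_n\longrightarrow Z\quad\text{in }L^1. \tag{A.22}
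$$

In $u*\zeta$, the terms with $j\le n/2$ are handled by dominated convergence and regular variation of $u$. The remaining terms have total $L^1$ norm at most $Ce_n\langle n\rangle^\gamma=o(u_n)$. This proves (A.22). Since $0\le Y_n/u_n\le B$, the convergence also holds in $L^2$.

The constant $\sigma_*^2=E[\xi_0^2Z^2]$ is positive, because $|g|<1$ and $EZ>0$. Equations (A.18) and (A.22) yield

$$
E[x_0x_n]\sim\sigma_*^2\sum_{k\ge0}u_ku_{k+n}\sim c_*n^{2\gamma-1},
$$

where, by Lemma B.1(a),

$$
c_*=\sigma_*^2\Big(\frac{\sin\pi\gamma}{\pi\ell^\gamma}\Big)^2
\int_0^\infty t^{\gamma-1}(1+t)^{\gamma-1}dt.
$$

**The functional limit.** Let $Z_t$ be the time shifts of $Z$. The variables $\eta_t=\xi_tZ_t$ are bounded, stationary, ergodic martingale differences. Put $x_n'=\sum_{k\ge0}u_k\eta_{n-k}$.

By (A.22), the $k$-th martingale component of $x_n-x_n'$ has $L^2$ norm $o(u_k)$. The covariances of $x-x'$ are thus $o(n^{2\gamma-1})$, and its partial sums are $o(N^{1/2+\gamma})$ in $L^2$.

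A linear combination of normalized partial sums of $x'$ has the form

$$
N^{-1/2}\sum_{j\in\mathbb Z}\varphi_N(j/N)\eta_j.
$$

By Lemma B.1(a), the step functions $\varphi_N$ are uniformly bounded and converge in $L^2(\mathbb R)$. Their limit $\varphi$ is the corresponding combination of the kernels

$$
y\longmapsto\frac{\sin\pi\gamma}{\pi\gamma\ell^\gamma}\big[(t-y)_+^\gamma-(-y)_+^\gamma\big].
$$

Approximate $\varphi$ by a compactly supported step function. The ergodic theorem then gives

$$
N^{-1}\sum_j\varphi_N(j/N)^2\eta_j^2\longrightarrow\sigma_*^2\int\varphi^2
\quad\text{in }L^1.
$$

The martingale central limit theorem gives the finite-dimensional laws of a multiple of fractional Brownian motion. The covariance asymptotics identify the multiple. Finally, for fixed $\ell$,

$$
E(x_1+\dots+x_k)^2=O(k^{1+2\gamma}).
$$

Kolmogorov's criterion gives tightness of the linearly interpolated sums. This proves statement 3.

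**The inequality $\theta_c>1$.** Use the single-walker representation in Lemma A.1. Condition on the walker's path and on the signs before time $n-1$. This determines the weight accumulated before time $n$.

The variable $x_{n-1}$ is either uniform on $[-1,1]$, or takes each sign with probability bounded below. It enters $H_n$ with coefficient $a_1$. By [G2], the conditional expectation of $g'(H_n)$ is therefore at most $\theta_c-c'$, for some $c'>0$ depending on $\ell$. Hence

$$
R_{nm}\le(\theta_c-c')(I+aR)_{nm},\qquad n\ge2.
$$

Integrating as in (A.17) gives $Y_n\le(\theta_c-c')D_n$. By (A.20) and (A.22), both $EY_n/u_n$ and $ED_n/u_n$ converge to $EZ>0$. Thus $\theta_c\ge1+c'$. This completes the proof of Theorem 3.1. ∎

## Appendix B. Renewal estimates

**Lemma B.1.** Let $0<\gamma\le1/8$. The constants $C$ below depend only on $\gamma$.

(a) The sequence $u$ is nonincreasing and convex, and

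$$
\sum_{j=0}^ku_j\le\langle k\rangle^\gamma,\qquad
C^{-1}\rho_k\langle k\rangle^\gamma\le u_k\le\rho_k\langle k\rangle^\gamma.
$$

For fixed $\ell$, we have $u_k\sim\pi^{-1}\sin(\pi\gamma)\,\ell^{-\gamma}k^{\gamma-1}$.

(b) We have $q_k\le Ca_k$ for $k\ge1$, and

$$
q*a\le Ca,\qquad e*e\le Ce,\qquad u*e\le Cu,
$$

$$
\sum_ke_k\le C,\qquad \sum_{j\ge k}q_j\le C\langle k\rangle^{-1/4}.
$$

(c) For every integer $k$,

$$
\sum_{j\ge0}q_j|v_{k-j}-v_k|\le Ce_k.
$$

(d) Start a renewal process with step law $a$ at zero. Let $d+O_d$ be its first point at or beyond $d\ge1$. For an absolute constant $C'$,

$$
E\langle O_d\rangle^{-1/2}\le C'\gamma\,\langle d\rangle^{-1/2}.
$$

*Proof.* (a) The sequence $a_k=\gamma\ell^{-1}\int_{k-1}^k\langle t\rangle^{-1-\gamma}dt$ is log-convex. A log-convex step distribution has a log-convex renewal sequence (de Bruijn and Erdős, 1953). Since $u\le1$, it is therefore nonincreasing and convex.

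Decomposing at the last renewal gives

$$
\sum_{j=0}^ku_j\langle k-j\rangle^{-\gamma}=1. \tag{B.1}
$$

Hence $1+ku_k\le\sum_{j\le k}u_j\le\langle k\rangle^\gamma$, which proves both upper bounds.

For $1\le k\le\ell$, the lower bound follows from $u_k\ge a_k$. For $k>\ell$, apply (B.1) at $Mk$, where $M$ is a large integer depending on $\gamma$. The terms with $j\le k$ sum to at most $(2/(M-1))^\gamma\le1/2$. The others sum to at most $Cu_kk\langle k\rangle^{-\gamma}$. This proves the lower bound.

By (B.1), as $z\uparrow1$,

$$
\sum_ku_kz^k\sim\frac{\ell^{-\gamma}(1-z)^{-\gamma}}{\Gamma(1-\gamma)}.
$$

Karamata's Tauberian theorem for monotone sequences gives the asymptotic formula.

(b) Use $a_k\asymp\ell^{-1}\langle k\rangle^{-1-\gamma}$ and (a), and split each convolution at $k/2$. For example,

$$
(u*e)_k\le Cu_k+Ce_k\langle k\rangle^\gamma\le Cu_k.
$$

(c) Both sides vanish for $k\le0$. For $1\le k\le\ell$, use $0\le v\le1/\ell$.

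Let $k>\ell$. For $j\le k/2$, convexity and (a) give $|v_{k-j}-v_k|\le Cju_k/k$. These terms contribute at most $Cu_k\langle k\rangle^{-1/4}$. The remaining terms contribute at most

$$
u_k\sum_{j>k/2}q_j+Cq_k\sum_{i\le k}u_i\le Ce_k.
$$

(d) All constants in this part are absolute. We have

$$
P(O_d=y)=\sum_{i<d}u_ia_{d+y-i},\qquad
a_j\le3\gamma\ell^{-1}\langle j\rangle^{-1-\gamma}.
$$

Summing over $y\ge0$ gives

$$
E\langle O_d\rangle^{-1/2}\le C'\gamma\sum_{i<d}u_i\langle d-i\rangle^{-1/2-\gamma}.
$$

For $i\le d/2$, use $\sum_{i\le d}u_i\le\langle d\rangle^\gamma$. For $i>d/2$, use $u_i\le2\ell^{-1}\langle d\rangle^{\gamma-1}$. Each part of the sum is at most an absolute constant times $\langle d\rangle^{-1/2}$. ∎
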